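# The Shape of the Value Function in Bayesian Controlled Markov Chains

Claude

*Autonomous unpublished manuscript*

## 0. Summary

We consider finite discounted Markov decision processes governed by an unknown parameter with $k$ possible values, and ask how the Bayes value depends on the prior. In section 2 we show that it is never curved: along every segment of priors its slope increases by jumps only. In section 3 we deduce that a list of $O(\varepsilon^{-\gamma})$ strategies contains an $\varepsilon$-optimal one for every prior, with $\gamma$ strictly below the exponent $(k-1)/2$ of general convex approximation. In section 4 we show that the worst-case gain in the exponent is of order $1/(|S|\log|A|)$, up to a power of $\log|S|$, where $S$ and $A$ are the state and action spaces.

## 1. Introduction and Preliminaries

We use the model of van Hee (1976). The *state space* $S$, the *action space* $A$ and the *parameter space* $\Theta=\{0,\dots,d\}$ are finite, and $k:=d+1\ge2$. An *external process* $Y_1,Y_2,\dots$ takes values in a finite set $E$ and is i.i.d. with law $p(\cdot|\theta)$. Action $a$ in state $s$ earns $r(s,a)$ and leads to $t$ with probability $P(t|s,a,y)$, where $y$ is the next external value. This value is observed when $s$ lies in a given set $B\subset S$. Outside $B$ it is not observed and has no effect.

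The discount factor is $\beta\in(0,1)$. After an affine change of the rewards we may assume $0\le r\le1-\beta$, so that all returns lie in $[0,1]$.

Let $\Pi$ be the set of strategies based on the observed history, and $v(s,\theta,\pi)$ the expected discounted return of $\pi$ from $s$ under $\theta$. The set of priors is $W$. It is convenient to allow unnormalized priors $x\in\mathbb R_+^\Theta$, with $\|x\|:=\sum_\theta x_\theta$. Put

$$v(s,x,\pi):=\sum_\theta x_\theta v(s,\theta,\pi),\qquad v(s,x):=\sup_{\pi\in\Pi}v(s,x,\pi),\qquad w(s,x):=\sum_\theta x_\theta\sup_{\pi\in\Pi}v(s,\theta,\pi).$$

The *value function* $v(s,\cdot)$ is convex, Lipschitz and positively homogeneous.

Van Hee encloses $v$ between the linear function $w$ and the best return $\ell$ of a finite list of policies. He then improves on these bounds by successive approximations. All of these functions are piecewise linear in the prior, which suggests two questions. Can their limit $v$ be curved? And how long must the list be to bring $\ell$ within $\varepsilon$ of $v$?

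For the second question, let $N(\varepsilon)$ be the least size of a set $F\subset\Pi$ such that

$$\max_{\pi\in F}v(s,q,\pi)\ge v(s,q)-\varepsilon\quad\text{for all }s\in S,\ q\in W. \tag{1.1}$$

Convexity alone gives $N(\varepsilon)=O(\varepsilon^{-d/2})$, by Dudley (1974) and Bronshteyn and Ivanov (1975). For a smooth function with positive definite Hessian this order cannot be improved.

We need some notation. Let $(D_yx)_\theta:=p(y|\theta)x_\theta$, and $D_{\mathbf y}:=D_{y_n}\cdots D_{y_1}$ for $\mathbf y\in E^n$. The matrices $D_y$ commute, so $D_{\mathbf y}$ depends only on the *count vector* of $\mathbf y$, which records how often each symbol occurs. Further let

$$\omega(x):=\sum_{\theta<\theta'}\sqrt{x_\theta x_{\theta'}},\qquad \rho:=\max_{\theta\ne\theta'}\sum_y\sqrt{p(y|\theta)p(y|\theta')}\le1 .$$

We have $\rho<1$ exactly when the laws $p(\cdot|\theta)$ are distinct, but we do not assume this. The following is theorem 2 of van Hee (1976) in homogeneous form.

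**Theorem 1.** The value function satisfies

$$v(s,x)=\max_a\Big\{r(s,a)\|x\|+\beta\sum_{y,t}P(t|s,a,y)\,v(t,D_yx)\Big\},\quad s\in B,$$

$$v(s,x)=\max_a\Big\{r(s,a)\|x\|+\beta\sum_{t}P(t|s,a)\,v(t,x)\Big\},\quad s\notin B.$$

The next lemma makes explicit the $n$-th power of van Hee's operator $U$, which steps from one observation to the next.

**Lemma 2.** Fix $s\in S$ and $n\ge1$, and let $G:=|S|(n+1)^{|E|}$. Then $v(s,\cdot)$ is the maximum of at most $|A|^G$ functions of the form

$$x\mapsto l(x)+\sum_{\mathbf y\in E^n}\sum_{t\in S}c(t,\mathbf y)\,v(t,D_{\mathbf y}x), \tag{1.2}$$

with $l$ linear and constants $0\le c(t,\mathbf y)\le\beta^n$.

*Proof.* Follow a Markov policy $f:S\to A$ from $s$. Let $X_0,X_1,\dots$ be the states and $\sigma\ge0$ the time of the first visit to $B$. Up to time $\sigma$ the law of the states does not depend on $\theta$. Put

$$r_f(s):=\mathbb E\sum_{i\le\sigma}\beta^ir(X_i,f(X_i)),\qquad P_f(t|s,y):=\mathbb E\big[\beta^{\sigma+1}P(t|X_\sigma,f(X_\sigma),y);\ \sigma<\infty\big].$$

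Then $\sum_tP_f(t|s,y)\le\beta$, and iterating theorem 1 gives

$$v(s,x)\ge r_f(s)\|x\|+\sum_{y,t}P_f(t|s,y)\,v(t,D_yx).$$

Equality holds for all $s$ if $f$ attains the maxima of theorem 1 at $x$.

Now assign a Markov policy to each count vector of total less than $n$. There are at most $|A|^G$ assignments. For each of them, $n$ applications of the inequality give a lower bound of the form 1.2. For a given $x$ this bound is exact if the policy assigned to the count vector of each $\mathbf y$ attains the maxima at $D_{\mathbf y}x$. □

We also need the usual Bhattacharyya estimate.

**Lemma 3.**

i) $0\le w(s,x)-v(s,x)\le\omega(x)$.

ii) $\sum_{\mathbf y\in E^n}\omega(D_{\mathbf y}x)\le\rho^n\omega(x)$.

*Proof.* i) The first inequality is clear. Let $x_\theta$ be the largest coordinate of $x$. A policy optimal for $\theta$ falls short of $w(s,x)$ by at most $\sum_{\theta'\ne\theta}x_{\theta'}\le\omega(x)$.

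ii) For $n=1$ this follows from the definition of $\rho$. Now iterate. □

## 2. The shape of the value function

For a convex function $f$ of one variable, $f''$ denotes the measure with $f''((a,b))=f'(b-)-f'(a+)$. Its atoms are the *kinks* of $f$.

A maximum of finitely many convex functions may pass from one of them to another infinitely often. The next lemma shows that only finitely many of these passages add to the total curvature.

**Lemma 4.** Let $f=\max(f_1,\dots,f_L)$, where the $f_i$ are convex and Lipschitz on $[a,b]$. Let $\nu$ be a measure with $f_i''\le\nu$ on $(a,b)$ for all $i$. Then there is a set $R$ of fewer than $L$ points such that

$$f''((a,b)\setminus R)\le\nu((a,b)).$$

*Proof.* Put $a_0:=a$. Given $a_j<b$, choose an index $i$ such that $f=f_i$ along a sequence decreasing strictly to $a_j$. Then $f(a_j)=f_i(a_j)$ and $f'(a_j+)=f_i'(a_j+)$.

Let $a_{j+1}>a_j$ be the *last* point of $[a,b]$ at which $f=f_i$. Since $f\ge f_i$ with equality at $a_{j+1}$, we have $f'(a_{j+1}-)\le f_i'(a_{j+1}-)$. Hence

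$$f''((a_j,a_{j+1}))\le f_i''((a_j,a_{j+1}))\le\nu((a_j,a_{j+1})).$$

The index $i$ cannot be chosen again, so $b$ is reached in at most $L$ steps. Let $R$ consist of the interior points $a_j$. □

Call a pair $(x,z)\in\mathbb R_+^\Theta\times\mathbb R^\Theta$ *admissible* if $|z_\theta|\le x_\theta/2$ for all $\theta$. For such a pair let $\mu_{s,x,z}$ be the second derivative of $\lambda\mapsto v(s,x+\lambda z)$ on $I:=(-1,1)$. Define

$$n:=\min\{i\ge1:|S|(\beta\rho)^i\le\tfrac12\},\qquad G:=|S|(n+1)^{|E|},\qquad\delta:=\frac1{G\log_2(2|A|)}. \tag{2.1}$$

Note that if $\rho<1$, then $\delta$ has a positive lower bound independent of $\beta$.

**Theorem 5.** For every $s\in S$, every admissible $(x,z)$ and every real $K\ge1$ there is a set $R$ of fewer than $K$ points such that

$$\mu_{s,x,z}(I\setminus R)\le4\,\omega(x)K^{-\delta}.$$

*Proof.* Let $\Lambda:=(2|A|)^G=2^{1/\delta}$. We prove by induction on $j$ that for all $s$ and all admissible $(x,z)$ there is a set $R$ with

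$$|R|<\Lambda^j,\qquad\mu_{s,x,z}(I\setminus R)\le2^{1-j}\omega(x). \tag{2.2}$$

The theorem then follows on taking $\Lambda^j\le K<\Lambda^{j+1}$.

The function $g(\lambda):=(v-w)(s,x+\lambda z)$ is convex and nonpositive on $[-2,2]$. By lemma 3i),

$$\mu_{s,x,z}(I)\le g(2)-g(1)+g(-2)-g(-1)\le-g(1)-g(-1)\le-2g(0)\le2\omega(x).$$

This is 2.2 for $j=0$.

Assume 2.2 for $j$. The pairs $(D_{\mathbf y}x,D_{\mathbf y}z)$ with $\mathbf y\in E^n$ are admissible, and there are at most $G$ distinct triples $(t,D_{\mathbf y}x,D_{\mathbf y}z)$. Choose a set as in 2.2 for each triple, and let $R_0$ be the union of these sets. It cuts $I$ into at most $G\Lambda^j$ open intervals. Put

$$\nu:=\beta^n\sum_{\mathbf y\in E^n}\sum_{t\in S}\mu_{t,D_{\mathbf y}x,D_{\mathbf y}z}.$$

By lemma 3ii) and 2.1,

$$\nu(I\setminus R_0)\le|S|(\beta\rho)^n\,2^{1-j}\omega(x)\le2^{-j}\omega(x).$$

Along $x+\lambda z$, each function 1.2 has second derivative at most $\nu$. Apply lemma 4 with $L\le|A|^G$ on the closure of each interval of $I\setminus R_0$, and add the resulting points to $R_0$. The enlarged set $R$ cuts $I$ into at most $G|A|^G\Lambda^j\le\Lambda^{j+1}$ intervals, and $\mu_{s,x,z}(I\setminus R)\le\nu(I\setminus R_0)$. This is 2.2 for $j+1$. □

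**Corollary 6.** Let $s\in S$.

i) For all $q_0,q_1\in W$ there are constants $b_0,b_1$, and at most countably many points $\lambda_i\in(0,1)$ with summable weights $c_i>0$, such that

$$v(s,(1-\lambda)q_0+\lambda q_1)=b_0+b_1\lambda+\sum_ic_i(\lambda-\lambda_i)^+,\qquad0\le\lambda\le1.$$

ii) The function $v(s,\cdot)$ is affine on every segment along which it is differentiable. In particular, it is differentiable throughout the interior of $W$ only if $v(s,\cdot)=w(s,\cdot)$.

iii) The Hessian of $v(s,\cdot)$ is zero almost everywhere on $W$.

*Proof.* Let $x$ be an interior point of the segment. If $x_\theta=0$, then both $q_0$ and $q_1$ vanish at $\theta$. So $(x,z)$ is admissible when $z$ is a small multiple of $q_1-q_0$. Letting $K\to\infty$ in theorem 5, we see that the second derivative along the segment is carried by a countable set. Its total mass is finite because $v$ is Lipschitz. This proves i), and ii) follows.

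The Hessian exists almost everywhere by Alexandrov's theorem, and it is positive semidefinite. Its diagonal entries vanish almost everywhere by i) and Fubini's theorem. This proves iii). □

The argument also applies when the controller influences what is observed. Suppose that $B=S$ and that, given the past, the next external value has a law $p(\cdot|s,a,\theta)$ depending on the current state and action. We call this the *general model*. Taking the external value to be the next state, we obtain every finite family of transition laws on $S$. Discounted bandits with finitely many outcomes and hypotheses are included.

**Theorem 7.** In the general model put $G:=|S|(n+1)^{|S||A||E|}$, where $n$ is chosen so large that $G\beta^n\le\frac12$, and let $\delta:=1/(G\log_2(2|A|))$. Then theorem 5 holds with $\|x\|$ in place of $\omega(x)$, and corollary 6 holds unchanged.

*Proof.* The standard Bayesian optimality equation is that of theorem 1 with $D_y$ replaced by the diagonal matrix with entries $p(y|s,a,\theta)$. A product $D_c$ of such matrices depends only on the vector $c$ counting the triples $(s,a,y)$.

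Iterate the equation $n$ times, letting the action depend on the state and the count vector. This writes $v(s,x)$ as a maximum of at most $|A|^G$ functions

$$l(x)+\beta^n\sum_{t,c}\alpha(t,c)\,v(t,D_cx).$$

Here $l$ is linear, the sum has at most $G$ terms, and the $\alpha(t,c)\ge0$ do not depend on $x$. For $x\neq0$ the number $\alpha(t,c)\|D_cx\|/\|x\|$ is the probability of $(t,c)$ at time $n$, so it is at most 1.

Repeat the induction 2.2, starting from $w-v\le\|x\|$ and using

$$\nu:=\beta^n\sum_{t,c}\frac{\|x\|}{\|D_cx\|}\,\mu_{t,D_cx,D_cz}.$$

Terms with $D_cx=0$ vanish along the whole segment and are omitted. Then $\nu(I\setminus R_0)\le G\beta^n2^{1-j}\|x\|\le2^{-j}\|x\|$, and the rest is unchanged. □

## 3. Approximation by finitely many strategies

Theorem 5 concerns lines, whereas 1.1 concerns all of $W$. The next lemma connects the two. Its use of Macbeath regions and of the Mahler volume follows an idea of Arya, da Fonseca and Mount (2012); see also Arya and Mount (2023).

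We use two classical inequalities for convex bodies in $\mathbb R^d$:

- $\operatorname{vol}(J-J)\le\binom{2d}{d}\operatorname{vol}J$ (Rogers and Shephard (1957));
- $\operatorname{vol}M\cdot\operatorname{vol}M^\circ\ge4^d/(d!)^2$ if $M=-M$, where $M^\circ$ is the polar body (Mahler (1939)).

Write $C:=[-1,1]^d$.

**Lemma 8.** Let $f$ be convex on $(-3,3)^d$ with all subgradients in $C$, and let $0<\delta\le1$. Suppose that on every chord parallel to an axis, and for every $K\ge1$, the second derivative of $f$ has mass at most $HK^{-\delta}$ outside some set of fewer than $K$ points. Then for $0<\varepsilon\le1$ there are

$$O\big(\varepsilon^{-d/2+\delta/16}\log(2/\varepsilon)\big)$$

affine functions whose maximum lies between $f-(d+4)\varepsilon$ and $f$ on $C$. The implied constant depends only on $d$ and $H$.

*Proof.* Write $\Delta_uf(x):=f(x+u)+f(x-u)-2f(x)$, and let $h:=\varepsilon^{1/2-\delta/16}\le1$. Define

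$$Z:=\{z\in\tfrac32C:\ \Delta_{he_i}f(z)>\varepsilon\text{ for some }i\}.$$

On a chord in direction $e_i$ we have $\Delta_{he_i}f(z)=\int(h-|t-z_i|)^+f''(dt)$. Discard the points within distance $h$ of the exceptional set, and apply Markov's inequality to the others. The part of the chord in $\frac32C$ where $\Delta_{he_i}f>\varepsilon$ then has length at most $2Kh+HK^{-\delta}h^2/\varepsilon$. With $K=\varepsilon^{-1/4}$, Fubini's theorem gives

$$\operatorname{vol}Z=O(\varepsilon^{\delta/8}). \tag{3.1}$$

For $g\in\mathbb R^d$ let $l_g(x):=\min_{z\in C}\{f(z)+g\cdot(x-z)\}$. This is the largest affine function with gradient $g$ that lies below $f$ on $C$. For $x\in C$ define the convex bodies

$$M(x):=\{u\in C:\Delta_uf(x)\le\varepsilon\},\qquad J(x):=\{g\in C:l_g(x)\ge f(x)-\varepsilon\}+\tfrac\varepsilon2C .$$

Every $g\in J(x)$ satisfies $l_g(x)\ge f(x)-(d+1)\varepsilon$. We establish three facts, using the convexity inequality

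$$f(x+tu)\ge f(x)+t\,(f(x)-f(x-u)),\qquad0\le t\le1. \tag{3.2}$$

i) *Every subgradient $g$ at a point $z\in x+\frac12M(x)$ lies in $J(x)$.*

Write $z=x+u/2$. Then $g\cdot u/2\le f(x+u)-f(z)$. Together with 3.2 this gives

$$l_g(x)\ge f(z)-g\cdot u/2\ge2f(z)-f(x+u)\ge f(x)-\Delta_uf(x)\ge f(x)-\varepsilon.$$

ii) *We have $\operatorname{vol}M(x)\cdot\operatorname{vol}J(x)=\Omega(\varepsilon^d)$.*

Let $u$ be a boundary point of $M(x)$. We claim that $(g-g')\cdot u\ge\varepsilon$ for some $g,g'\in J(x)$. If $u\in\partial C$, the summand $\frac\varepsilon2C$ provides such a pair. Otherwise $\Delta_uf(x)=\varepsilon$. By the mean value theorem there is a subgradient $g$ at some $x+tu$, $0<t<1$, with $g\cdot u=f(x+u)-f(x)$. By 3.2,

$$l_g(x)\ge f(x+tu)-t\,g\cdot u\ge f(x)-t\varepsilon,$$

so $g\in J(x)$. The same argument for $-u$ gives $g'\in J(x)$ with $g'\cdot u=f(x)-f(x-u)$, and the claim follows. Comparing support functions, we get $J(x)-J(x)\supset\varepsilon M(x)^\circ$. Now apply the two volume inequalities.

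iii) *If $x+\frac12M(x)\not\subset Z$, then $\operatorname{vol}M(x)\ge h^d/d!$.*

Take $z=x+u/2\notin Z$ with $u\in M(x)$. The point $x\pm he_i/2$ is the midpoint of $z\pm he_i$ and $x-u/2$. Therefore

$$\Delta_{he_i/2}f(x)\le\tfrac12\Delta_{he_i}f(z)+\Delta_{u/2}f(x)\le\tfrac\varepsilon2+\tfrac\varepsilon2 .$$

So $M(x)$ contains the convex hull of the points $\pm he_i/2$.

Now draw a random vector $g$ in one of three equally likely ways: uniformly from $2C$, as the gradient of $f$ at a uniform point of $\frac32C$, or as the gradient of $f$ at a uniform point of $Z$. The last way is omitted if $\operatorname{vol}Z=0$. Put $\eta:=\varepsilon^{d/2-\delta/16}$ and $\tau:=\varepsilon^{d/2+\delta/16}$. For every $x\in C$ we have $\mathbb P[g\in J(x)]=\Omega(\eta)$:

- If $\operatorname{vol}M(x)\le\tau$, use the first way and ii), noting that $J(x)\subset2C$.
- If $x+\frac12M(x)\not\subset Z$, use the second way, i) and iii), noting that $h^d\ge\eta$.
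- In the remaining case use the third way, i) and 3.1.

Take $O(\varepsilon^{-d})$ points of $C$ such that every point of $C$ is within $\ell^1$-distance $\varepsilon$ of one of them. With positive probability, $O(\eta^{-1}\log(2/\varepsilon))$ independent draws meet $J(x)$ for all these points $x$. Passing to an arbitrary point of $C$ increases $f-l_g$ by at most $3\varepsilon$. The functions $l_g$ so obtained have the required property. □

**Theorem 9.** There is a constant $C_k$, depending only on $k$, such that

$$N(\varepsilon)\le C_k\,\varepsilon^{-d/2+\delta/16}\log^{k+1}(2/\varepsilon),\qquad0<\varepsilon\le1.$$

Here $\delta$ is given by 2.1, or by theorem 7 in the general model.

*Proof.* It suffices to reach accuracy $O(\varepsilon)$, with a constant depending only on $k$. Lists for different starting states can be merged term by term, so fix $s$. Mixing a prior with the uniform prior, with weight $\varepsilon$, changes every return by at most $\varepsilon$. We therefore need only consider priors $q$ with all $q_\theta\ge\varepsilon/k$.

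For $b\in\mathbb R_+^\Theta$ put

$$x_b(u):=\big(b_0,\ b_1(1+u_1/6),\ \dots,\ b_d(1+u_d/6)\big).$$

Each of our priors has a multiple $tq$, $1\le t<7/5$, equal to some $x_b(u)$ with $u\in C$, where the $b_\theta$ are integer powers of $7/5$ in $[6\varepsilon/(7k),2]$. There are $O(\log^k(2/\varepsilon))$ such vectors $b$.

For each of them $f(u):=v(s,x_b(u))$ satisfies the hypotheses of lemma 8, with $H$ depending only on $k$. Indeed, a chord in direction $e_i$ has the form $x+\lambda z$, $\lambda\in I$, with $x_i=b_i$ and $z=b_ie_i/2$. This pair is admissible, so theorem 5 or 7 applies.

Let $l$ be one of the affine functions given by lemma 8. We have $l\le f$ on $C$, and $f$ is the supremum of the affine functions $v(s,x_b(\cdot),\pi)$. By the minimax theorem, some convex combination of these is at least $l-\varepsilon$ on $C$. By Carathéodory's theorem it needs at most $k+1$ strategies. The maximum of their returns is then at least $l-\varepsilon$ on $C$. Collecting these strategies over all $l$ and $b$ gives the list. □

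## 4. A lower bound

We now construct models whose value functions come close to being curved. The idea is that a difference of two values can be folded repeatedly into a fine sawtooth. Such folding was used for neural networks by Telgarsky (2016), and by Yarotsky (2017) to approximate a parabola. Simulating subtraction inside value iteration goes back at least to Balaji et al. (2019).

For $\mathbf u=(u_0,u_1,c)$ with $c\ge0$ and an integer $L\ge1$ define

$$Q_{\mathbf u}(\xi):=(1-\xi)u_0+\xi u_1+\xi(1-\xi)c,$$

$$\Phi_L(\mathbf u):=\Big(\max_{l\text{ even}}Q_{\mathbf u}(l/L),\ \max_{l\text{ odd}}Q_{\mathbf u}(l/L),\ c/L^2\Big),$$

where $0\le l\le L$. The map $\Phi_L$ is positively homogeneous.

**Lemma 10.** $\Phi_{L'}\circ\Phi_L=\Phi_{LL'}$.

*Proof.* Let $\xi^*$ maximize $Q_{\mathbf u}$ on $[0,1]$. The function $Q_{\mathbf u}$ is either monotone on $[0,1]$ or decreasing in $|\xi-\xi^*|$. So the two maxima in $\Phi_L(\mathbf u)$ are attained at the even and the odd end of any cell $[l/L,(l+1)/L]$ containing $\xi^*$.

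Comparing end values and leading coefficients, we see that $Q_{\Phi_L(\mathbf u)}$ is the restriction of $Q_{\mathbf u}$ to this cell, reparametrized from the even end to the odd end. Applying $\Phi_{L'}$ selects the ends of a subcell of length $1/(LL')$ containing $\xi^*$. We count from an even end, so the parities agree with those of the finer grid. □

In the rest of this section the external process is

$$E=\Theta,\qquad p(y|\theta)=\frac{1+1_{\{y=\theta\}}}{k+1}. \tag{4.1}$$

**Theorem 11.** Let $a\ge2$ and $j\ge1$ be integers and let $\beta\in(0,1)$. Put

$$\kappa:=\frac{\beta^{j+2}}{20(k+1)},\qquad\delta':=\frac{\log(1/\kappa)}{j\log a}.$$

There is a model with external process 4.1, discount factor $\beta$, $|A|=a$ and $|S|=3d(j+3)+4$ for which

$$N(\varepsilon)=\Omega\big(\varepsilon^{-d/(2+\delta')}\big)\quad\text{as }\varepsilon\to0 .$$

*Proof.* We ignore the normalization of the rewards, which only changes $\varepsilon$ by a constant factor. Probability that is not assigned below goes to an absorbing state in $B$. A state with fewer than $a$ choices repeats one of them. States lie outside $B$ unless we say otherwise. All rewards are zero, except in two states that pay $+R$ and $-R$ and are followed by absorption.

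The matrix 4.1 is invertible, so every linear function of $x$ has the form $\sum_y\alpha_y\|D_yx\|$. For large $R$ it is therefore the value of a state in $B$. After observing $y$, this state moves with probability $|\alpha_y|/(\beta R)$ to the paying state with the sign of $\alpha_y$.

For each $i=1,\dots,d$ we build a block of $j+3$ triples of states. We say that a triple *carries* $(u_0,u_1,c)$ if the values of its states are $u_0$, $u_1$ and $jc$.

- The triple $T_{\rm stop}\subset B$ carries $\beta^{-1}(2x_i-4x_0,\ 5x_i-14x_0,\ x_i-2x_0)$.
- Each state of $T_*$ chooses between moving to the corresponding state of $T_{\rm stop}$ and moving to that of $T_j$.
- In $T_m$, $1\le m\le j$, the first state chooses $\xi=l/a\in[0,1]$ with $l$ even, and the second does so with $l$ odd. They move to the three states of $T_{m-1}$ with probabilities $\frac j{j+1}\big(1-\xi,\ \xi,\ \xi(1-\xi)/j\big)$. The third state moves to the third state of $T_{m-1}$ with probability $\frac j{j+1}a^{-2}$.
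- The triple $T_0$ lies in $B$. If $y=i$ is observed, each of its states moves to the corresponding state of $T_*$ with probability $(1+1/j)^j/20$.

A starting state $s_0$ moves to the first state of $T_*$ in a uniformly chosen block.

Fix a block $i$. Let $\mathbf u(z)$ be carried by $T_*$ when $x_0=1$ and $x_i=z$, the other coordinates being fixed. Never stopping earns zero, so $\mathbf u\ge0$. If $T_{m-1}$ carries $\mathbf u'$, then $T_m$ carries $\frac{\beta j}{j+1}\Phi_a(\mathbf u')$. Moreover, $(k+1)D_i$ doubles $x_i$ and fixes the other coordinates. With $L:=a^j$, theorem 1 and lemma 10 give, componentwise,

$$\mathbf u(z)=\max\{\mathbf b(z),\ \kappa\,\Phi_L(\mathbf u(2z))\},\qquad\mathbf b(z):=(2z-4,\ 5z-14,\ z-2). \tag{4.2}$$

We have $\kappa\le1/60$ and $\|\Phi_L(\mathbf u)\|_\infty\le\frac54\|\mathbf u\|_\infty$. Hence

$$\|\mathbf u(z)\|_\infty\le\max\{5z,\ \|\mathbf u(2z)\|_\infty/48\}.$$

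Since $\mathbf u$ grows at most linearly, iteration yields $\|\mathbf u(z)\|_\infty\le5z$.

For $3\le z\le4$ the components of the second term in 4.2 are thus at most $5/6$, while those of $\mathbf b(z)$ are at least 1. So $\mathbf u(z)=\mathbf b(z)$ there. For $z\le2$ we have $\mathbf b(z)\le0$, and the second term is the maximum. By lemma 10,

$$\mathbf u(2^{-n}z)=\kappa^n\,\Phi_{L^n}(\mathbf b(z)),\qquad3\le z\le4,\ n\ge0. \tag{4.3}$$

For these $z$ the parabola $Q_{\mathbf b(z)}$ has its vertex at $2(z-3)/(z-2)\in[0,1]$. Its maximum is

$$\psi(z):=2z-4+\frac{4(z-3)^2}{z-2},\qquad\text{with }\psi''(z)=\frac8{(z-2)^3}\ge1 .$$

The first component of $\Phi_{L^n}(\mathbf b(z))$ lies between $\psi(z)-2L^{-2n}$ and $\psi(z)$. For $\mathbf z\in[3,4]^d$ put $x(\mathbf z):=(1,2^{-n}z_1,\dots,2^{-n}z_d)$ and $\Psi(\mathbf z):=\sum_i\psi(z_i)$. Then 4.3 gives

$$\Psi(\mathbf z)-2dL^{-2n}\le\frac d{\beta\kappa^n}\,v(s_0,x(\mathbf z))\le\Psi(\mathbf z).$$

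Let $\varepsilon_n:=(\kappa/L^2)^n$. For any strategy $\pi$, the function $\frac d{\beta\kappa^n}v(s_0,x(\mathbf z),\pi)$ is affine in $\mathbf z$ and at most $\Psi$. Wherever $\pi$ is $\varepsilon_n$-optimal for the prior $x(\mathbf z)/\|x(\mathbf z)\|$, it is at least $\Psi-HL^{-2n}$, with $H:=2d+d(1+4d)/\beta$.

If this happens at both $\mathbf z$ and $\mathbf z'$, evaluation at their midpoint gives $|\mathbf z-\mathbf z'|^2/8\le HL^{-2n}$. So one strategy serves a part of $[3,4]^d$ of volume $O(L^{-nd})$, and

$$N(\varepsilon_n)=\Omega(L^{nd})=\Omega\big(\varepsilon_n^{-d/(2+\delta')}\big).$$

The monotonicity of $N$ extends this to all small $\varepsilon$. □

**Corollary 12.** Let $\gamma(m,a)$ be the supremum of $\limsup_{\varepsilon\to0}\log N(\varepsilon)/\log(1/\varepsilon)$ over all models with external process 4.1, $m$ states, $a\ge2$ actions and any discount factor. For $m\ge12d+4$,

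$$\frac{c_1}{m(\log m)^k\log a}\ \le\ \frac{k-1}2-\gamma(m,a)\ \le\ \frac{c_2}{m\log a},$$

where $c_1,c_2>0$ depend only on $k$.

*Proof.* For 4.1 we have $\rho<1$, so $n=O(\log m)$ in 2.1, uniformly in $\beta$. Theorem 9 gives the first inequality.

For the second, apply theorem 11 with $j=\lfloor(m-4)/(3d)\rfloor-3$ and $\beta=1-1/(j+2)$, adding unreachable states if necessary. Then $\kappa\ge1/(80(k+1))$, so $\delta'=O(1/(m\log a))$. Finally, $d/2-d/(2+\delta')\le d\delta'/4$. □

Thus, apart from the power of $\log m$, the worst-case gain is the reciprocal of the logarithm of the number of Markov policies.

## 5. Examples and additional remarks

The sum in corollary 6 can be infinite, and its kinks can be dense. Let $\Theta=E=\{0,1\}$ and $B=S$, with $p(1|0)=1/3$ and $p(1|1)=3/4$. The controller predicts each external value and is paid for a correct prediction. Apart from a linear term and a positive factor, the value is

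$$\sum_{n\ge0}\beta^n\sum_{\mathbf y\in E^n}\max_{y}\|D_yD_{\mathbf y}x\| .$$

Each term has one kink. The log-likelihood ratios $\log(9/4)$ and $\log(3/8)$ have opposite signs and an irrational quotient, so these kinks are dense. This value function is strictly convex, although its second derivative vanishes almost everywhere.

Corollary 6 fails for general partially observed processes, where the controller can move the hidden variable. Take three hidden states and no observations, and describe a belief $q$ by $\xi=(q_1-\frac13,q_2-\frac13)$. Fix an integer $m\ge8/\beta$. Let action $a\in\{0,\dots,m-1\}$ have expected reward $\frac am\xi_1-\frac{a^2}{m^2}\xi_2$ and change the belief to

$$\xi'=\frac1{\beta m}\Big(\xi_1-\frac{2a}m\xi_2,\ \frac{\xi_2}m\Big).$$

Since $|\xi'_1|\le\frac14$ and $|\xi'_2|\le\frac1{12}$, this affine map sends the simplex into itself, so it is given by a stochastic matrix. The substitution $u=(a+u')/m$ shows that the bounded function $\max_{0\le u\le1}(u\xi_1-u^2\xi_2)$ solves the optimality equation. It is therefore the value function. On the sector $0<\xi_1<2\xi_2$ it equals $\xi_1^2/(4\xi_2)$, which is smooth and curved.

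Smallwood and Sondik (1973) proved that finite-horizon values of partially observed processes are piecewise linear. Sondik (1978) obtained piecewise linear infinite-horizon returns for finitely transient policies. Corollary 6 needs no condition on the optimal strategy. Christensen and Fischer (2020) showed that certain stopping problems for random walks have values with a dense set of kinks. Their result gives the existence of kinks, whereas ours says that kinks carry all of the curvature.

We know of no earlier bound on $N(\varepsilon)$ with exponent below $d/2$ that holds for every model. The volume-sensitive bounds of Arya and Mount (2023) improve on Dudley's for thin convex bodies, but leave the exponent unchanged for a fixed body with interior. Counting the rules in lemma 2 for a horizon of order $\log(1/\varepsilon)$ gives only a quasi-polynomial bound. The approximation methods of van Hee (1976), and those of Bordais and Raskin (2026) for parity objectives, compute the value at one given prior.

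Two points are left open. We do not know whether the power of $\log m$ in corollary 12 is needed. Also, the second inequality of that corollary uses discount factors close to 1. For a fixed $\beta$, theorem 11 with $j=1$ and $a\to\infty$ still shows that no single exponent below $d/2$ serves all models, but we have not determined the worst-case dependence on $|S|$.

## Literature

Arya, S., G.D. da Fonseca and D.M. Mount (2012); Polytope approximation and the Mahler volume, Proceedings of SODA 2012.

Arya, S. and D.M. Mount (2023); Optimal volume-sensitive bounds for polytope approximation, arXiv:2303.09586.

Balaji, N., S. Kiefer, P. Novotný, G.A. Pérez and M. Shirmohammadi (2019); On the complexity of value iteration, Proceedings of ICALP 2019.

Bordais, B. and J.-F. Raskin (2026); Multi-environment MDPs with prior and universal semantics, arXiv:2602.10938.

Bronshteyn, E.M. and L.D. Ivanov (1975); The approximation of convex sets by polyhedra, Siberian Mathematical Journal 16.

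Christensen, S. and S. Fischer (2020); Note on the (non-)smoothness of discrete time value functions in optimal stopping, Electronic Communications in Probability 25, no. 59.

Dudley, R.M. (1974); Metric entropy of some classes of sets with differentiable boundaries, Journal of Approximation Theory 10.

van Hee, K.M. (1976); Approximations in Bayesian controlled Markov chains, Memorandum COSOR 76-15, Eindhoven University of Technology.

Mahler, K. (1939); Ein Übertragungsprinzip für konvexe Körper, Časopis pro pěstování matematiky a fysiky 68.

Rogers, C.A. and G.C. Shephard (1957); The difference body of a convex body, Archiv der Mathematik 8.

Smallwood, R.D. and E.J. Sondik (1973); The optimal control of partially observable Markov processes over a finite horizon, Operations Research 21.

Sondik, E.J. (1978); The optimal control of partially observable Markov processes over the infinite horizon: discounted costs, Operations Research 26.

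Telgarsky, M. (2016); Benefits of depth in neural networks, Proceedings of COLT 2016.

Yarotsky, D. (2017); Error bounds for approximations with deep ReLU networks, Neural Networks 94.
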